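# Adaptive signed inertia gives strong convergence for Lipschitz variational inequalities whose solutions are Minty solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a solvable variational inequality in a real Hilbert space whose mapping is $L$-Lipschitz continuous and all of whose solutions are Minty solutions. Neither monotonicity nor weak continuity is assumed. We prove that the relaxed inertial form of Tseng's extragradient method, with a fixed step size in $(0,1/L)$, converges strongly to a solution under one universal rule for its parameters. The rule chooses inertial factors in $[-1,1]$ and observes only the lengths of the previous steps. With an anchoring term, the limit is the minimum-norm solution. We also construct a problem in this class on which, from the initial point $0$ and with step sizes at most $1/L$, the iterates stay away from the solution for all nonnegative inertial factors without anchoring, and for all anchoring parameters without inertia. The recursion carries only two vectors, but the rule uses exact arithmetic and a growing list of scalars. No rate is claimed.

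**Keywords:** variational inequality; Minty solution; inertial method; strong convergence; controllability

**Mathematics Subject Classification:** 47J20, 47J25, 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The variational inequality problem asks for $x\in C$ with

$$\langle F(x),y-x\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

We write $\mathcal S$ for its solution set and

$$\Omega=\{z\in C:\langle F(y),y-z\rangle\ge0,\ \forall y\in C\}$$

for the set of Minty solutions. The set $\Omega$ is closed and convex, and $\Omega\subset\mathcal S$ if $F$ is continuous.

The extragradient method of Korpelevich [1] and its variants [2, 3] do not increase the distance to any point of $\Omega$. In finite dimension, this property leads to convergence whenever $\mathcal S=\Omega\ne\emptyset$; see [4]. In infinite dimension, one usually adds Halpern's anchoring [5] to obtain strong convergence, and imposes further conditions on $F$ to identify weak cluster points.

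Many methods also contain inertial terms [6–8]. With inertia, anchoring and relaxation, Tseng's method [2] takes the form

$$\begin{cases}t_n=(1-\psi_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\\ y_n=P_C(t_n-\lambda_nF(t_n)),\\ x_{n+1}=(1-\rho_n)t_n+\rho_n\big(y_n-\lambda_n(F(y_n)-F(t_n))\big).\end{cases}\tag{1.2}$$

For $\psi_n=0$, this is the relaxed inertial scheme of [7].

Zhu, Zheng and Wang [9] studied non-monotone problems with $\Omega\neq\emptyset$ and

$$y\in C,\ z\in\Omega,\ \langle F(y),y-z\rangle=0\ \Longrightarrow\ y\in\Omega. \tag{1.3}$$

They apply a subgradient extragradient step at the point

$$t_n=\psi_n(1-\alpha_n)x_n+(1-\psi_n)\big(x_n+\theta_{1,n}(x_n-x_{n-1})+\theta_{2,n}(x_{n-1}-x_{n-2})\big), \tag{1.4}$$

where the inertial factors are computed from the lengths of the last two steps. Their theorem asserts strong convergence to $P_\Omega(0)$ when $F$ is Lipschitz and sequentially weakly continuous. A related double inertial method, with a weak convergence theorem, appears in [10].

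This leaves two questions. The first is whether an inertial recursion can do without weak continuity. That assumption is severe: the mapping $(5-\|x\|)x$ of [9, Example 4.3] violates it in every infinite-dimensional space. The second is whether inertia allows us to solve any problem that could not be solved without it. In [9] the inertial terms have size $o(\psi_n)$, and the proof treats them as errors.

The closest approach to the first question is to retain all the separating half-spaces generated so far. This is done in the shrinking projection method [11] and in methods for non-monotone problems [12–14]; see also the finite-dimensional ellipsoid method of [15]. Projections of a fixed point onto such nested sets converge in norm, but the number of stored vectors tends to infinity. As for the second question, negative inertia is known to improve gradient dynamics in some games [16]. We know of no earlier result in which inertia replaces weak continuity.

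In this paper we answer both questions. Let $F$ be $L$-Lipschitz continuous.

- **Convergence (Theorem 3.1).** Suppose $\mathcal S=\Omega\ne\emptyset$, as is the case under the assumptions of [9], and fix $\lambda_n=\lambda\in(0,1/L)$. One rule, which sees only step lengths, chooses $\theta_n\in[-1,1]$ and $\rho_n\in[0,1]$ so that (1.2) with $\psi_n=0$ converges strongly to a solution. A second rule also uses $\psi_n\in[0,1]$ and gives the limit $P_\Omega(0)$. The points at which $F$ is evaluated converge as well.
- **One Minty solution (Theorem 3.2).** If only $\Omega\neq\emptyset$ is assumed, a rule of the same kind marks a subsequence that converges strongly to a solution.
- **Separation (Theorem 4.1).** There is a problem with a unique solution, satisfying $\Omega\ne\emptyset$ and (1.3), on which (1.2), started at $0$ with $\lambda_n\le1/L$, stays away from the solution whenever $\theta_n\ge0$ and $\psi_n\equiv0$, and whenever $\theta_n\equiv0$. This holds even if the parameters are chosen with full knowledge of $F$.

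These results concern what inertia can achieve in principle. The rules need exact arithmetic and are far too slow for practical use.

The proof uses the difference $x_n-x_{n-1}$ as a work space and, at the same time, as a record of earlier points. Several ideas come from other subjects. Computing in an occupied register and then restoring it is due to Ben-Or and Cleve [17] and underlies catalytic computation [18]. Producing new directions by conjugating a short nonlinear step with translations resembles the saturation method of Agrachev and Sarychev [19]. Recovering the past by undoing a computation goes back to Bennett [20] and was used for momentum methods in [21]. The stabilization argument in Theorem 3.1 is of finite-injury type [22].

## 2. Preliminaries

Let $B(b,r)$ denote a closed ball. For $r\in(0,\infty]$, let $\pi_r(u)=u/\max\{1,\|u\|/r\}$ be the projection onto $B(0,r)$.

**Definition 2.1.** A *rule* is a sequence of functions which determine $(\theta_n,\psi_n,\rho_n)$ from the numbers $\|x_1-x_0\|,\dots,\|x_n-x_{n-1}\|$. The functions do not depend on $H$, $C$, $F$ or the initial points. A quantity determined by these numbers is said to be *known* at time $n$.

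We use three standard properties of projections; see [23].

**Lemma 2.1.** *Let $K\subset H$ be nonempty, closed and convex, let $o\in H$, and put $p=P_K(o)$.*

(i) *$P_K$ is nonexpansive. For $q\in K$, we have $\langle o-p,q-p\rangle\le0$ and $\|q-p\|^2\le\|q-o\|^2-\|p-o\|^2$.*

(ii) *If $K$ is the intersection of a decreasing sequence of closed convex sets $K_l$, then $P_{K_l}(o)\to p$.*

(iii) *If $K=\{q:\langle g_i,q\rangle\ge\beta_i,\ 1\le i\le l\}$, then $p=o+\sum_ic_ig_i$ with $c_i\ge0$ and $c_i(\langle g_i,p\rangle-\beta_i)=0$.*

The next lemma contains Tseng's estimate [2].

**Lemma 2.2.** *Let $F$ be $L$-Lipschitz continuous and $0<\lambda<1/L$. For $x\in H$, put*

$$y=P_C(x-\lambda F(x)),\qquad T(x)=y-\lambda(F(y)-F(x)),\qquad G(x)=\tfrac16(T(x)-x).$$

*Then $G$ is $1$-Lipschitz continuous, its zero set is $\mathcal S$, and*

$$\|T(x)-z\|\le\|x-z\|,\qquad\langle G(x),z-x\rangle\ge0,\qquad\forall x\in H,\ z\in\Omega. \tag{2.1}$$

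*Proof.* The mapping $J=I-\lambda F$ is $2$-Lipschitz and $6G=JP_CJ-J$, so $G$ is $1$-Lipschitz. Since $\|T(x)-y\|\le\lambda L\|x-y\|$, we have $G(x)=0$ exactly when $x=y$, that is, when $x\in\mathcal S$.

Next, $x-T(x)=(x-\lambda F(x)-y)+\lambda F(y)$. Lemma 2.1 (i) and $z\in\Omega$ give $\langle x-T(x),y-z\rangle\ge0$. Hence

$$\|T(x)-z\|^2\le\|x-z\|^2-\|x-y\|^2+\|T(x)-y\|^2\le\|x-z\|^2.$$

Expanding the left side about $x$ gives the second inequality in (2.1). □

## 3. Main result

We consider the following conditions.

(B1) $\Omega\ne\emptyset$.

(B2) $\mathcal S=\Omega$.

(B3) $F$ is $L$-Lipschitz continuous on $H$, and $\lambda_n=\lambda\in(0,1/L)$.

Conditions (B1) and (B3) are assumed throughout this section. We put $x^*=P_\Omega(0)$.

**Remark 3.1.** If $y\in\mathcal S$ and $z\in\Omega$, then $\langle F(y),y-z\rangle=0$. Thus (1.3) implies (B2). Condition (B2) also holds if $F$ is pseudomonotone on $C$.

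With $\gamma_n=6\rho_n$, the recursion (1.2) becomes

$$t_n=(1-\psi_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\qquad x_{n+1}=t_n+\gamma_nG(t_n). \tag{3.1}$$

We use only $\theta_n\in[-1,1]$ and $\psi_n,\gamma_n\in[0,1]$ with $\psi_n\gamma_n=0$. In *mode I* we require $\psi_n=0$. In *mode II* anchoring is allowed. An anchoring step is a step of the same form as an unanchored one, with $-I$ in place of $G$ and $\psi_n$ in place of $\gamma_n$.

Three notions are needed to state the algorithm.

**States.** The iteration *holds* the state $(b,u)\in H^2$ at time $n$ if

$$x_n=b,\qquad x_n-x_{n-1}=\sigma u$$

for a known number $\sigma\ne0$. Then $\|u\|$ is known. We give $H^2$ the norm $\|b\|+\|u\|$.

**Formulas.** Fix $r\in(0,\infty]$. The *formulas of radius $r$* are the mappings $v:H\to H$ built in finitely many steps as follows.

- The zero mapping is a formula. In mode II, so is the identity $I$.
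- A real linear combination of formulas is a formula.
- If $v$ is a formula, then so is $b\mapsto G(b+\pi_r(v(b)))$.

A formula is stored as a finite expression with scalar coefficients. The expression gives a Lipschitz bound $\ell(v)$ independent of $r$, since the last operation increases the bound by at most $1$. It also gives a bound for $\|v(b)\|$ in terms of $\|G(b)\|$ and, in mode II, $\|b\|$.

For a real number $a\ne0$ and a formula $v$, define

$$M_a(b,u)=(b,au),\qquad W_a(b,u)=(b+au,u),\qquad A_v(b,u)=(b,u+v(b)).$$

Their inverses are $M_{1/a}$, $W_{-a}$ and $A_{-v}$. All these mappings have explicit Lipschitz bounds.

**Cuts.** Fix an enumeration $f_1,f_2,\dots$ of the expressions with rational coefficients. For a given radius $r$, which we omit from the notation, put

$$e_i(b)=\pi_r(f_i(b)),\qquad g_i(b)=G(b+e_i(b)).$$

For $c\in[0,k]^k$ and $o\in H$, define

$$v_c=\sum_{i=1}^kc_ig_i,\qquad\Delta_c(b,o)=2\sum_{i=1}^kc_i\langle g_i(b),b+e_i(b)-o\rangle-\|v_c(b)\|^2,$$

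and let $D_k(b,o)=\max_{c\in[0,k]^k}\Delta_c(b,o)$. The function $D_k$ is continuous, and $D_k\le D_{k+1}$. Lemma 3.4 will show that it is a lower bound for $\operatorname{dist}(o,\Omega)^2$.

---

**Algorithm 3.1**

**Initialization.** Choose $x_0,x_1\in H$ and a mode. In mode II, make one step of (3.1) with $(\theta,\psi,\gamma)=(0,\frac12,0)$. In both modes, then make one step with $(0,0,1)$. Set $\sigma=1$, $R=1$ and $k=1$. Put $\eta_j=16^{-j-1}$ for $j\ge1$, and start with an empty list of mappings.

Stage $k$ starts with a held state $(b,u)$ and a list $\Pi_1,\dots,\Pi_m$. We call $m$ the *level*.

**Step 1.** In mode II, find $\nu_0$ within $1$ of $\|b\|$ and replace $R$ by $\max\{R,\lceil3\nu_0+6\rceil\}$. Put $r=\infty$ if $m=0$, and $r=2^{-m}R$ otherwise. Put $o=b$ in mode I and $o=0$ in mode II.

**Step 2.** Find $\mu$ within $\eta_k$ of $\max\{D_k(b,b),\|G(b)\|^2\}$. If $m\ge1$ and $\mu>\frac12 16^{-m}$, *retreat*: take $\Pi_m^{-1}(b,u)$ as the target, delete $\Pi_m$, and go to Step 4.

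**Step 3.** Find $c\in[0,k]^k$ with $\Delta_c(b,o)\ge D_k(b,o)-\eta_k$. Put $v=v_c$ in mode I and $v=v_c-I$ in mode II, so that $b+v(b)=o+v_c(b)$. Find $\nu$ within $\eta_k$ of $\|v(b)\|$.

If $\nu>r$, *wait*: take $(b,u)$ as the target. Otherwise *advance*: append

$$\Pi_{m+1}=W_1A_vM_\kappa,\qquad\kappa=\frac{\eta_k}{1+\|u\|},$$

to the list, and take $\Pi_{m+1}(b,u)$ as the target.

**Step 4.** Let $m'$ be the new level. Let $\Lambda\ge1$ be a known Lipschitz bound for all the mappings $\Pi_{j+1}^{-1}\cdots\Pi_{m'}^{-1}$ with $0\le j<m'$. Steer (3.1) to a state within $\eta_k/\Lambda$ of the target. Set $k=k+1$ and go to Step 1.

---

**Remark 3.2.** The length of the last initial step is the norm of $G$ at an iterate. In mode II, the length of the first step is $\|x_2\|$. Adding later step lengths gives known upper bounds for $\|G(x_n)\|$ and, in mode II, for $\|x_n\|$.

An advance moves to a better estimate of a solution and keeps a tiny copy $\kappa u$ of the old second component. A retreat undoes an advance whose result has proved insufficiently accurate. The first three lemmas show that (3.1) can carry out these instructions.

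**Lemma 3.1.** *Suppose the iteration holds $(b,u)$.*

(i) *The state $M_a(b,u)$ can be reached without any step. The state $W_a(b,u)$ can be reached exactly, with all iterates on the segment $[b,b+au]$.*

(ii) *Let $r\in(0,\infty]$ and $\tau\in(0,1]$, and let $\Gamma\ge\|G(b+\pi_r(u))\|$ be known. Finitely many steps, with iterates in $B(b,2r+6\Gamma\tau)$, lead to a state within $5\Gamma\tau^2$ of*

$$E_\tau(b,u)=\big(b,\ u+\tau G(b+\pi_r(u))\big).$$

*In mode II, the same holds with $-I$ in place of $G$.*

*Proof.* (i) For $M_a$, replace $\sigma$ by $\sigma/a$. For $W_a$, take an integer $N\ge\max\{2,|a/\sigma|\}$ and set $\psi=\gamma=0$. Make one step with $\theta=a/(N\sigma)$ and $N-1$ steps with $\theta=1$. The final iterate is $b+au$, and the final difference is $au/N$.

(ii) Write $\pi_r(u)=au$ with the known number $a=1/\max\{1,\|u\|/r\}$. By (i), we reach the iterate $p_0=b+au$ with difference $d_0=au/N$, where $N\ge2$. Put

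$$h=\frac{a\tau}N,\qquad\alpha=\frac{N-1}{2N}h,\qquad\beta=\frac{N+1}{2N}h.$$

From an iterate $p_j$ with difference $d_j$, make four steps with $\psi=0$ and

$$(\theta,\gamma)=(1,0),\ (-1,\alpha),\ (1,0),\ (-1,\beta).$$

The four iterates are $p_j+d_j$, $p_j'$, $p_j'-d_j'$ and $p_{j+1}$, and the last difference is $d_{j+1}$, where

$$\begin{aligned}p_j'&=p_j+\alpha G(p_j),&d_j'&=d_j-\alpha G(p_j),\\ p_{j+1}&=p_j'+\beta G(p_j'),&d_{j+1}&=d_j'+\beta G(p_j').\end{aligned}$$

Repeat this for $j=0,\dots,N-1$.

The points $p_0,p_0',p_1,\dots,p_N$ form an Euler polygon for $G$ with total time $a\tau\le1$. Since $\|G(p+sG(p))\|\le(1+s)\|G(p)\|$ for $s\ge0$, the norm of $G$ is at most $3\Gamma$ at these points. They therefore lie within $3a\Gamma\tau$ of $p_0$, and

$$\|p_N-p_0-a\tau G(p_0)\|\le3a^2\Gamma\tau^2. \tag{3.2}$$

Put $q_j=p_j-Nd_j$, so that $q_0=b$. The choice of $\alpha$ and $\beta$ gives

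$$q_{j+1}-q_j=\frac{(N^2-1)h}{2N}\big(G(p_j)-G(p_j')\big).$$

This vector has norm at most $\frac{Nh}2\cdot3\alpha\Gamma\le Nh^2\Gamma$. Thus

$$\|q_j-b\|\le a^2\Gamma\tau^2,\qquad0\le j\le N. \tag{3.3}$$

The iteration now holds $(p_N,u')$ with $u'=Nd_N/a=(p_N-q_N)/a$. Applying $W_{-a}$, we reach $(q_N,u')$. By (3.2) and (3.3),

$$\|q_N-b\|+\|u'-u-\tau G(p_0)\|\le a^2\Gamma\tau^2+4a\Gamma\tau^2\le5\Gamma\tau^2.$$

The points $p_j,p_j'$ lie in $B(b,r+3\Gamma\tau)$, and $\|d_j\|,\|d_j'\|\le r/2+3\Gamma\tau$. This gives the stated bound on the iterates. For $-I$, use $\psi$ in place of $\gamma$. □

The next lemma is the key step. It shows that two vectors suffice to evaluate any formula, however many intermediate vectors it contains, without losing the old content $u$.

**Lemma 3.2.** *Let $v$ be a formula of radius $r$, let $\delta>0$, and suppose the iteration holds $(b,u)$. A rule can perform each of the following tasks in finitely many steps, with iterates in $B(b,2r+\delta)$:*

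(i) *reach a state within $\delta$ of $A_v(b,u)$;*

(ii) *determine $\|v(b)\|$ within $\delta$ and return to a state within $\delta$ of $(b,u)$.*

*Proof.* If finitely many mappings have known Lipschitz bounds and each can be performed with arbitrary accuracy, then so can their composition. If the mappings fix the first component, the bound on the iterates is also preserved, provided that the individual tolerances are small enough.

(i) We use induction on the expression for $v$. The zero formula needs no step. Linear combinations are covered by

$$A_{av}=M_aA_vM_{1/a}\quad(a\ne0),\qquad A_{v+v'}=A_vA_{v'}.$$

Suppose the assertion holds for $v$, and let $g(b)=G(b+\pi_r(v(b)))$. For $0<\tau\le1$, we have the identity

$$M_{1/\tau}A_{-v}E_\tau A_vM_\tau(b,u)=\big(b,\ u+G(b+\pi_r(v(b)+\tau u))\big). \tag{3.4}$$

The right side is within $\tau\|u\|$ of $A_g(b,u)$.

Take a known number $\Gamma\ge\|G(b)\|+\|v(b)\|+\|u\|+1$, independent of $\tau$. Perform $A_v$ and $A_{-v}$ in (3.4) with tolerance $\tau^2$, by the induction hypothesis. Perform $E_\tau$ by Lemma 3.1, for which $\Gamma$ is a valid bound. The mappings $E_\tau$, $A_{-v}$ and $M_{1/\tau}$ have Lipschitz bounds $2$, $1+\ell(v)$ and $1/\tau$. Hence the final distance to $A_g(b,u)$ is at most

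$$\tau\big[(1+\ell(v))(2+5\Gamma)+1+\|u\|\big].$$

All iterates lie in $B(b,2r+(3+6\Gamma)\tau)$. It remains to choose $\tau$ small enough.

In mode II, the same argument with $v=0$ and with $-I$ in place of $G$ treats the formula $-I$, and hence $I$.

(ii) Choose $\kappa>0$ with $\kappa\|u\|\le\delta/2$. Perform $A_vM_\kappa$, read the norm of the second component, and perform $M_{1/\kappa}A_{-v}$. Sufficiently small tolerances give both assertions. □

**Lemma 3.3.** *Algorithm 3.1 can be implemented by a rule, with finitely many steps in each stage. If a stage starts from $(b,u)$ at level $m\ge2$, its iterates can be kept in $B(b,\|u\|+2^{3-m}R)$.*

*Proof.* The coefficients of the quadratic functions $c\mapsto\Delta_c(b,b)$ and $c\mapsto\Delta_c(b,o)$ are formed from

$$\langle g_i(b),g_j(b)\rangle,\qquad\frac{\langle g_i(b),f_i(b)\rangle}{\max\{1,\|f_i(b)\|/r\}},$$

and, in mode II, $\langle g_i(b),b\rangle$. By polarization, these are explicit locally Lipschitz functions of finitely many norms of formulas, for which upper bounds are known. Lemma 3.2 (ii) therefore determines both quadratics uniformly on $[0,k]^k$ with any prescribed accuracy. This gives $\mu$ and $c$, and the same lemma gives $\nu$ and $\nu_0$. For $\nu_0$, regard $I$ as a formula of radius $2^{-m}$.

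Each measurement disturbs the state by an arbitrarily small amount. Since formulas have known Lipschitz bounds, all the measurements can be referred to the original point $b$.

Lipschitz bounds for every mapping that may be needed in Step 4 are known at the start of the stage, because $\kappa$ is known and $c\in[0,k]^k$. All tolerances can thus be chosen in advance so that Lemmas 3.1 (i) and 3.2 (i) reach the target with the required accuracy.

Finally, the measurements and an advance use formulas of radius at most $2^{-m}R$. An advance then walks to a point within $r+3\eta_k$ of $b$. A retreat walks a distance arbitrarily close to $\|u\|$ and then uses a formula of radius at most $2^{1-m}R$. For small tolerances, the stated bound follows in each case. □

We now examine the cuts. For fixed $b$ and $r$, put

$$K(b)=\{q\in H:\langle g_i(b),q-b-e_i(b)\rangle\ge0,\ \forall i\ge1\}.$$

By (2.1), $\Omega\subset K(b)$.

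**Lemma 3.4.** *Let $o=b$; in mode II, $o=0$ is also allowed.*

(i) *For $q\in K(b)$ and $c\in[0,k]^k$,*

$$\|o+v_c(b)-q\|^2\le\|o-q\|^2-\Delta_c(b,o). \tag{3.5}$$

(ii) *$D_k(b,o)$ increases to $\operatorname{dist}(o,K(b))^2$ as $k\to\infty$.*

(iii) *If $\|P_{K(b)}(o)-b\|<r$, then $P_{K(b)}(o)\in\mathcal S$.*

(iv) *In mode II, if* (B2) *holds and $\|x^*-b\|<r$, then $P_{K(b)}(0)=x^*$.*

(v) *If $\Delta_c(b,o)\ge D_k(b,o)-\eta$ and $c\in[0,k]^k$, then $\|v_c(b)\|\le\operatorname{dist}(o,\Omega)+\sqrt\eta$.*

*Proof.* Expanding the square and using the inequalities that define $K(b)$ gives (i). In particular, $D_k(b,o)\le\operatorname{dist}(o,K(b))^2$.

Let $q_l$ be the projection of $o$ onto the set defined by the first $l$ inequalities. Lemma 2.1 (iii) gives nonnegative multipliers $c$ with

$$q_l=o+v_c(b),\qquad\Delta_c(b,o)=\|q_l-o\|^2.$$

After padding with zeros, $c$ belongs to $[0,k]^k$ for large $k$. Since $q_l\to P_{K(b)}(o)$, assertion (ii) follows.

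Let $V$ be the closure of $\{f_i(b):i\ge1\}$. It is a linear subspace containing every $g_i(b)$, and in mode II it contains $b$. Hence $P_{K(b)}(o)\in o+V=b+V$. We claim that

$$q\in K(b)\cap(b+V),\quad\|q-b\|<r\quad\Longrightarrow\quad q\in\mathcal S. \tag{3.6}$$

The points $e_i(b)$ are dense in $V\cap B(0,r)$. By continuity, $G(y)\in V$ and $\langle G(y),q-y\rangle\ge0$ for all $y\in(b+V)\cap B(b,r)$. In particular, $G(q)\in V$, so we may take $y=q+sG(q)$ for small $s>0$. Dividing by $s$ and letting $s\to0$ gives $G(q)=0$. This proves (3.6) and (iii).

For (iv), the point $P_V(x^*)$ belongs to $K(b)$ and has distance less than $r$ from $b$. By (3.6) and (B2), it lies in $\Omega$. Minimality of $\|x^*\|$ then gives $x^*\in V$. The points of the segment $[x^*,P_{K(b)}(0)]$ close to $x^*$ also lie in $\Omega$, by (3.6). If the endpoints were different, these points would have smaller norm than $x^*$. Thus the endpoints coincide.

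For (v), let $\bar c$ be a maximizer on $[0,k]^k$. First-order optimality for the concave quadratic gives

$$\|v_{c'}(b)-v_{\bar c}(b)\|^2\le D_k(b,o)-\Delta_{c'}(b,o),\qquad\forall c'\in[0,k]^k.$$

Apply this with $c'=0$ and $c'=c$, and use $D_k(b,o)\le\operatorname{dist}(o,\Omega)^2$. □

**Theorem 3.1.** *Assume* (B1)–(B3)*, and let $x_0,x_1\in H$. Let the parameters $\theta_n\in[-1,1]$, $\psi_n\in[0,1]$ and $\rho_n\in[0,\frac16]$ of* (1.2) *be chosen by Algorithm 3.1, implemented as in Lemma 3.3.*

(i) *In mode I, where $\psi_n\equiv0$, the sequences $\{x_n\}$, $\{t_n\}$ and $\{y_n\}$ converge strongly to the same solution of* (1.1).

(ii) *In mode II, they converge strongly to $x^*=P_\Omega(0)$.*

*Proof.* Let $(b_k,u_k)$ and $m_k$ be the state and level at the start of stage $k$. Then $m_k\le k-1$. For $0\le j\le m_k$, let $b_k^j$ be the first component of

$$\Pi_{j+1}^{-1}\cdots\Pi_{m_k}^{-1}(b_k,u_k).$$

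Thus $b_k^{m_k}=b_k$, and $b_k^j$ is the point to which exact retreats to level $j$ would lead. These points are not stored.

**Part 1. Basic estimates.** If the target of a stage were reached exactly, the points $b_k^j$ at the surviving levels would not change. Step 4 therefore gives

$$\|b_{k+1}^j-b_k^j\|\le\eta_k,\qquad0\le j\le\min\{m_k,m_{k+1}\}. \tag{3.7}$$

If stage $k$ advances, then

$$\|b_{k+1}-b_k-v(b_k)\|\le2\eta_k. \tag{3.8}$$

Both $D_k(b_k,b_k)$ and $\|G(b_k)\|^2$ are at most $\operatorname{dist}(b_k,\Omega)^2$. Since $\eta_k\le\frac14 16^{-m_k}$, a retreat at stage $k$ implies

$$\operatorname{dist}(b_k,\Omega)>\tfrac12\,4^{-m_k}. \tag{3.9}$$

In mode II, a point at level $j\ge1$ was created at some stage $l\ge j$. By Lemma 3.4 (v), (3.7) and (3.8),

$$\|b_k^j\|\le\|x^*\|+\sqrt{\eta_l}+3\eta_l\le\|x^*\|+4^{-j}. \tag{3.10}$$

Also, $\{b_k^0\}$ converges by (3.7). Hence $\{b_k\}$ is bounded in mode II, and the nondecreasing integer $R$ is eventually constant. In mode I it is always $1$. From now on, $R$ denotes its final value.

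**Part 2. The level tends to infinity.** Suppose that $m=\liminf_km_k$ is finite. Discard finitely many stages so that $m_k\ge m$ and $R$ is constant. The set $\mathcal I=\{k:m_k=m\}$ is infinite. No stage in $\mathcal I$ retreats, and all of them use the same radius $r$.

By (3.7), $b_k^m$ converges to some $\bar b$. Along $\mathcal I$, the points $o_k$ of Step 1 converge to $\bar o$, where $\bar o=\bar b$ in mode I and $\bar o=0$ in mode II. Put $K=K(\bar b)$ and $z=P_K(\bar o)$. Continuity of each $D_l$, monotonicity in $l$, and Lemma 3.4 (ii) give

$$\liminf_{k\in\mathcal I}D_k(b_k,b_k)\ge\operatorname{dist}(\bar b,K)^2,\qquad\liminf_{k\in\mathcal I}D_k(b_k,o_k)\ge\|\bar o-z\|^2. \tag{3.11}$$

We claim that $\|z-\bar b\|<r$. This is clear if $m=0$, so let $m\ge1$. The absence of retreats and (3.11) show that $z_1=P_K(\bar b)$ satisfies

$$\|z_1-\bar b\|<4^{-m}<r.$$

This proves the claim in mode I.

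In mode II, Lemma 3.4 (iii) and (B2) give $z_1\in\Omega$, and (3.10) gives $\|z_1\|\le\|x^*\|+2\cdot4^{-m}$. By Lemma 2.1 (i),

$$\|z_1-x^*\|^2\le\|z_1\|^2-\|x^*\|^2\le4\cdot4^{-m}(\|\bar b\|+1).$$

Step 1 ensures $R\ge3(\|\bar b\|+1)$. Consequently

$$\|x^*-\bar b\|<3\cdot2^{-m}(\|\bar b\|+1)\le r.$$

Lemma 3.4 (iv) gives $z=x^*$, and the claim follows.

In both modes, Lemma 3.4 (iii) and (B2) now give $z\in\Omega$. Thus $z\in K(b_k)$ for every $k\in\mathcal I$. For the formula $v$ chosen at such a stage, (3.5) yields

$$\|b_k+v(b_k)-z\|^2\le\|o_k-z\|^2-D_k(b_k,o_k)+\eta_k.$$

By (3.11), $b_k+v(b_k)\to z$ along $\mathcal I$. Since $\|z-\bar b\|<r$, all sufficiently late stages in $\mathcal I$ advance, and $b_{k+1}\to z$ along $\mathcal I$ by (3.8).

Choose such a stage $k$ with

$$\|b_{k+1}-z\|+\sum_{l>k}\eta_l<\tfrac12\,4^{-m-1}.$$

Until the level returns to $m$, the point $b_l^{m+1}$ stays within $\frac12 4^{-m-1}$ of $z$, by (3.7). Hence (3.9) excludes a retreat from level $m+1$. The level never returns to $m$, although $\mathcal I$ is infinite. This contradiction proves $m_k\to\infty$.

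**Part 3. Convergence.** Let $1\le j<m_k$. The current mapping $\Pi_{j+1}$ was appended at a stage $l\ge j+1$, at which $\|v(b_l)\|\le2^{-j}R+\eta_l$. By (3.7) and (3.8),

$$\|b_k^{j+1}-b_k^j\|\le2^{-j}R+4\eta_l+2\sum_{i>l}\eta_i\le2^{1-j}R. \tag{3.12}$$

Fix $j\ge1$. For large $k$ we have $m_k>j$, and so $\|b_k-b_k^j\|\le2^{2-j}R$. The sequence $\{b_k^j\}_k$ converges by (3.7). Since $j$ is arbitrary, $\{b_k\}$ is a Cauchy sequence. Denote its limit by $\bar x$.

Infinitely many stages advance. At those with $m_k\ge1$,

$$\|G(b_k)\|^2\le\tfrac12\,16^{-m_k}+\eta_k.$$

Thus $G(\bar x)=0$ and $\bar x\in\mathcal S$. In mode II, (3.10) gives $\|\bar x\|\le\|x^*\|$, so $\bar x=x^*$.

The first component of $\Pi_{m_k}^{-1}(b_k,u_k)$ is $b_k-u_k$. Therefore (3.12) gives $u_k\to0$. By Lemma 3.3, the iterates inside the stages also tend to $\bar x$, so $x_n\to\bar x$.

Finally, $\psi_n\gamma_n=0$, so either $t_n=x_{n+1}$ or $\|t_n-x_n\|\le\|x_n-x_{n-1}\|$. Hence $t_n\to\bar x$ and $y_n\to P_C(\bar x-\lambda F(\bar x))=\bar x$. □

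Without (B2), the same recursion still produces a strongly convergent sequence of approximations.

**Theorem 3.2.** *There is a rule with $\theta_n\in[-1,1]$, $\psi_n=0$ and $\rho_n\in[0,\frac16]$ which marks indices $n_1<n_2<\cdots$ as they occur, such that under* (B1) *and* (B3) *the sequence $\{x_{n_k}\}$ converges strongly to a solution of* (1.1).

*Proof.* Use mode I, its initialization, and $r=\infty$. In round $k$, starting from $(b_k,u_k)$, choose $c$ and $\Pi=W_1A_{v_c}M_\kappa$ as in Step 3. Perform $\Pi$, mark the current index $n_k$, and perform $\Pi^{-1}$.

At the start of the round, the bounds on formulas give a known $\delta_k>0$ such that

$$\|v_{c'}(b)-v_{c'}(b_k)\|\le\eta_k,\qquad|\Delta_{c'}(b,b)-\Delta_{c'}(b_k,b_k)|\le\eta_k$$

whenever $\|b-b_k\|\le\delta_k$ and $c'\in[0,k]^k$. Choose the tolerances so that

$$\|x_{n_k}-b_k-v_c(b_k)\|\le2\eta_k,\qquad\|b_{k+1}-b_k\|\le2^{-k}\min_{i\le k}\delta_i.$$

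Then $b_k$ converges to some $\bar b$ with $\|\bar b-b_k\|\le\delta_k$. By Lemma 3.4, the point $q=P_{K(\bar b)}(\bar b)$ belongs to $\mathcal S$, and the vector $c$ of round $k$ satisfies

$$\|\bar b+v_c(\bar b)-q\|^2\le\|\bar b-q\|^2-D_k(\bar b,\bar b)+3\eta_k\to0.$$

Hence $x_{n_k}\to q$. □

**Remark 3.3.** The proofs use $F$ only through the properties of $G$ in Lemma 2.2. Let $T:H\to H$ be any $\ell$-Lipschitz quasi-nonexpansive mapping with a fixed point. Then $G=(T-I)/(1+\ell)$ has these properties, with $\operatorname{Fix}T$ in place of both $\mathcal S$ and $\Omega$. Thus the same rules make (3.1) converge strongly to a fixed point of $T$, without demiclosedness of $I-T$.

## 4. An example

We now show that the usual parameter ranges cannot give Theorem 3.1. In the example, $-F$ always points towards the solution. Outside a convex neighborhood of the solution, however, it also points towards larger values of a convex function defining that neighborhood.

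**Example 4.1.** Let $C=H=\mathbb R\times L^2(0,1)$, and write $x=(s,\xi)$. Let $(Q\xi)(\tau)=\tau\xi(\tau)$, and define

$$\omega(\xi)=\sqrt{1+\langle Q\xi,\xi\rangle},\qquad\phi(x)=\omega(\xi)-s,\qquad z=(4,\,1-\tau).$$

The function $\phi$ is convex, with $\nabla\phi(x)=(-1,Q\xi/\omega(\xi))$. Since $0\le Q\le I$, its Hessian lies between $0$ and $I$, and $1\le\|\nabla\phi\|\le\sqrt2$. Moreover, $\phi(0)=1$ and $\phi(z)=\sqrt{13/12}-4<-2.9$. It follows that

$$\phi(x)\ge-1\Rightarrow\|x-z\|>1,\qquad\phi(x)\ge0\Rightarrow\|x-z\|>2. \tag{4.1}$$

Put

$$p(x)=\pi_1(z-x),\qquad q(x)=\pi_1(\nabla\phi(x)),\qquad\chi(x)=\min\{1,\max\{0,\phi(x)+1\}\},$$

and define

$$F(x)=-p(x)-\chi(x)q(x).$$

**Lemma 4.1.** *The mapping $F$ is $4$-Lipschitz continuous, and $\langle F(x),x-z\rangle>0$ for $x\ne z$. In particular, $\mathcal S=\Omega=\{z\}$ and* (1.3) *holds.*

*Proof.* The mappings $p$ and $q$ are $1$-Lipschitz, $\|q\|=1$, and $\chi$ is $\sqrt2$-Lipschitz. So $F$ has Lipschitz bound $2+\sqrt2<4$.

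The inequality is clear where $\chi(x)=0$. Elsewhere $p(x)$ is a unit vector by (4.1), and

$$\langle F(x),x-z\rangle=\|x-z\|\big(1+\chi(x)\langle p(x),q(x)\rangle\big)\ge0.$$

Equality would require $\phi(x)\ge0$ and $x-z=\mu\nabla\phi(x)$ for some $\mu>0$. With $\nu=\mu/\omega(\xi)$, this means

$$s=4-\mu,\qquad(1-\nu\tau)\xi(\tau)=1-\tau\quad\text{a.e.}$$

If $\nu>1$, then $\xi$ has a pole at $1/\nu\in(0,1)$ and is not in $L^2$. If $\nu\le1$, then $0\le\xi\le1$, so $\mu\le\omega(\xi)\le\sqrt2$ and $\phi(x)\le2\sqrt2-4<0$. Both cases are impossible. □

**Lemma 4.2.** *Let $\phi(t)\ge0$, $0<\lambda\le\frac16$ and $y=t-\lambda F(t)$. Then $\phi(t-\rho\lambda F(y))\ge\phi(t)$ for all $\rho\ge0$.*

*Proof.* On $\{\phi\ge0\}$, the vector $-F=p+q$ is a sum of two unit vectors, and hence

$$\langle-F,q\rangle=\tfrac12\|F\|^2. \tag{4.2}$$

Convexity gives $\phi(y)\ge\phi(t)\ge0$, so (4.2) applies at $y$. Since $q$ is $1$-Lipschitz,

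$$\langle-F(y),q(t)\rangle\ge\tfrac12\|F(y)\|^2-\lambda\|F(y)\|\|F(t)\|.$$

The right side is nonnegative because $\|F(y)\|\ge(1-4\lambda)\|F(t)\|\ge2\lambda\|F(t)\|$. The conclusion follows from convexity of $\phi$. □

**Theorem 4.1.** *Apply* (1.2) *to Example 4.1 with $x_0=x_1=0$, arbitrary $\lambda_n\in(0,\frac16]$, and $\psi_n,\rho_n\in[0,1]$. Then $\|x_n-z\|>2$ for every $n$ in each of the following cases.*

(i) *$\psi_n=0$ and $\theta_n\ge0$ for all $n$.*

(ii) *For some $\bar\theta\in[0,1)$, we have $0\le\theta_n\le\bar\theta$ and $\psi_n\le\big(\frac{1-\bar\theta}{1+\bar\theta}\big)^2$ for all $n$. This includes $\theta_n\equiv0$ with arbitrary $\psi_n\in[0,1]$.*

(iii) *The first line of* (1.2) *is replaced by $t_n=(1-\psi_n)x_n+h_n$, where the vectors $h_n$ are arbitrary subject to $\|h_n\|\le\psi_n/10$.*

*Proof.* Put $\phi_n=\phi(x_n)$. By (4.1), it suffices to prove $\phi_n\ge0$. Since $C=H$, we have $x_{n+1}=t_n-\rho_n\lambda_nF(y_n)$. Lemma 4.2 therefore gives

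$$\phi(t_n)\ge0\ \Longrightarrow\ \phi_{n+1}\ge\phi(t_n). \tag{4.3}$$

For $w_n=x_n+\theta_n(x_n-x_{n-1})$ with $\theta_n\ge0$, convexity gives

$$\phi(w_n)\ge\phi_n+\theta_n(\phi_n-\phi_{n-1}). \tag{4.4}$$

The Cauchy–Schwarz inequality gives $\omega((1-\psi)\xi)\,\omega(\xi)\ge1+(1-\psi)\langle Q\xi,\xi\rangle$, and hence

$$\phi((1-\psi)x)\ge(1-\psi)\phi(x)+\frac{\psi}{\omega(\xi)},\qquad0\le\psi\le1. \tag{4.5}$$

(i) By (4.3), (4.4) and induction, $\phi_{n+1}\ge\phi_n\ge1$.

(ii) If $\bar\theta=0$, use (4.3) and (4.5). Otherwise put $a=2\bar\theta/(1+\bar\theta)$ and suppose that $\phi_n\ge a\phi_{n-1}\ge0$, as holds for $n=1$. Then

$$\phi(w_n)\ge\big(1-\bar\theta(1/a-1)\big)\phi_n=\tfrac{1+\bar\theta}2\,\phi_n.$$

Since $1-\psi_n\ge4\bar\theta/(1+\bar\theta)^2$, the estimates (4.3) and (4.5) give $\phi_{n+1}\ge a\phi_n\ge0$.

(iii) By (2.1),

$$\|x_{n+1}-z\|\le\|t_n-z\|\le(1-\psi_n)\|x_n-z\|+\psi_n\big(\|z\|+\tfrac1{10}\big).$$

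As $\|z\|=7/\sqrt3$, induction gives $\|x_n-z\|<4.2$. The second component $\xi_n$ of $x_n$ thus satisfies $\|\xi_n\|<4.8$ and $\omega(\xi_n)<5$. If $\phi_n\ge0$, then (4.5) gives

$$\phi(t_n)\ge\frac{\psi_n}5-\frac{\sqrt2\,\psi_n}{10}\ge0,$$

and (4.3) completes the induction. □

**Remark 4.1.** Replace $F$ by $(x,\zeta)\mapsto(F(x),6\zeta)$ on $H\times\mathbb R$. The least Lipschitz constant is then $L=6$, and the first component of the iteration is unchanged. So Theorem 4.1 covers the whole range $\lambda_n\le1/L$. Theorem 3.1 gives strong convergence on this same problem.

**Remark 4.2.** For $C=H$, the subgradient extragradient step coincides with Tseng's step. The point (1.4) equals $(1-\alpha_n\psi_n)x_n+h_n$, and the parameter conditions of [9] give $\|h_n\|\le M\alpha_n\psi_n$ with a constant $M>0$ independent of $F$. Apply Theorem 4.1 (iii) to the dilated mapping $x\mapsto10M\,F(x/(10M))$. For any admissible parameter sequences, zero initial points and $\lambda_1\le\frac16$, the algorithm of [9] stays away from the solution. Hence weak continuity cannot simply be deleted from the theorem of that paper.

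## 5. Conclusions

For Lipschitz variational inequalities with $\mathcal S=\Omega\ne\emptyset$, one adaptively chosen inertial term with factor in $[-1,1]$ makes the relaxed Tseng method converge strongly, without weak continuity or stored half-spaces. The same recursion cannot achieve this with anchoring alone or with nonnegative inertia alone. Inertia therefore enlarges the class of problems that it can solve.

Our rules require a step size below $1/L$, exact arithmetic and unbounded scalar memory. We have not determined whether the whole sequence can be made to converge under (B1) and (B3) alone. Theorem 4.1 also leaves open several large nonnegative inertial terms, and combinations of anchoring and nonnegative inertia outside its stated ranges.

## References

1. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekon. Mat. Metody*, **12** (1976), 747–756.
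2. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.
3. Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.
4. M. V. Solodov, B. F. Svaiter, A new projection method for variational inequality problems, *SIAM J. Control Optim.*, **37** (1999), 765–776.
5. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.
6. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.
7. R. I. Boţ, M. Sedlmayer, P. T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, *J. Mach. Learn. Res.*, **24** (2023), 1–37.
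8. Y. Yao, O. S. Iyiola, Y. Shehu, Subgradient extragradient method with double inertial steps for variational inequalities, *J. Sci. Comput.*, **90** (2022), 71.
9. Z. Zhu, K. Zheng, S. Wang, A new double inertial subgradient extragradient method for solving a non-monotone variational inequality problem in Hilbert space, *AIMS Math.*, **9** (2024), 20956–20975.
10. W. Singh, S. Chandok, A modified double inertial subgradient extragradient algorithm for non-monotone variational inequality with applications, 2026, arXiv:2603.17407.
11. W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, **341** (2008), 276–286.
12. M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, *Comput. Optim. Appl.*, **60** (2015), 141–150.
13. J. J. Strodiot, P. T. Vuong, T. T. V. Nguyen, A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces, *J. Global Optim.*, **64** (2016), 159–178.
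14. B. V. Dinh, D. S. Kim, Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space, *J. Comput. Appl. Math.*, **302** (2016), 106–117.
15. I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, 2025, arXiv:2504.03432.
16. G. Gidel, R. A. Hemmat, M. Pezeshki, R. Le Priol, G. Huang, S. Lacoste-Julien, I. Mitliagkas, Negative momentum for improved game dynamics, *Proc. AISTATS*, 2019, 1802–1811.
17. M. Ben-Or, R. Cleve, Computing algebraic formulas using a constant number of registers, *SIAM J. Comput.*, **21** (1992), 54–58.
18. H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman, Computing with a full memory: catalytic space, *Proc. STOC*, 2014, 857–866.
19. A. A. Agrachev, A. V. Sarychev, Navier–Stokes equations: controllability by means of low modes forcing, *J. Math. Fluid Mech.*, **7** (2005), 108–152.
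20. C. H. Bennett, Logical reversibility of computation, *IBM J. Res. Dev.*, **17** (1973), 525–532.
21. D. Maclaurin, D. Duvenaud, R. P. Adams, Gradient-based hyperparameter optimization through reversible learning, *Proc. ICML*, 2015, 2113–2122.
22. R. I. Soare, *Recursively enumerable sets and degrees*, Berlin: Springer, 1987.
23. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, New York: Springer, 2011.
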